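# Exact barycentres under pullback symmetric Riemannian geometry: stability in rank one and failure in rank two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffeomorphism from $\mathbb R^d$ onto a geodesically convex subset of a symmetric space equips data with non-linear interpolants and means. The stability theory of Diepeveen for this geometry is of first order, and it treats a one-step approximation of the barycentre. General bounds for the exact barycentre under curvature at most $1$ require the data to lie in a ball of radius less than $\pi/2$. This work removes the approximation, the remainder term and the ball condition whenever the compact factors of the target have rank one. In the first part we prove that the exact barycentre is unique on every open geodesically convex set, and that it satisfies an explicit, dimension-free Lipschitz estimate for perturbations of any size. The estimate is sharp to first order and contains geodesic interpolation as its two-point case. In the second part we show that the rank assumption cannot be dropped. An oriented Grassmannian of rank two contains an open geodesically convex set in which a finite data set has two barycentres.

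## 1 Introduction

Let $\varphi$ be a diffeomorphism from $\mathbb R^d$ onto a geodesically convex subset $C$ of a Riemannian manifold $\mathcal M$. Under the pullback metric $(\cdot,\cdot)^\varphi$, data can be interpolated and averaged by mapping them to $\mathcal M$, computing there, and mapping back. Since data are noisy, one needs to know how these operations respond to perturbations.

Diepeveen [10] studies this question for symmetric $\mathcal M$. His two stability theorems bound the displacement of geodesics and of barycentres by Lipschitz constants of $\varphi^{\pm1}$ and a curvature factor. Both bounds have an unquantified remainder. The second concerns only the *approximate* barycentre, obtained by one gradient step from the unperturbed one. The same paper also states that the exact barycentre is always unique. That proof uses convexity of the squared distance on $C$, which already fails on a hemisphere.

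Two questions remain. *Does geodesic convexity of $C$ make the exact barycentre well defined?* If so, *how far can it move under a perturbation that is not infinitesimal?*

### 1.1 Related work

**Non-positive curvature.** On Hadamard spaces the barycentre is unique and is $1$-Lipschitz for the Wasserstein distance $W_1$, by Sturm [19].

**Balls in positive curvature.** For curvature at most $1$, uniqueness in balls of radius less than $\pi/2$ is due to Kendall [16], Afsari [1] and Yokota [20], following Karcher [15]. On manifolds the radius must also be less than half the injectivity radius. Brunel and Serres [5] proved Lipschitz stability on smaller balls. The strongest results we know are those of Boukhateb, Brunel and Stromme [4] and Schötz [18]. They prove $W_1$-Lipschitz stability in CAT(1) balls of every radius less than $\pi/2$, and [18] determines the best constant depending on the radius alone. We follow their scheme of combining a variance inequality with a four-point inequality, but our versions of these inequalities involve no ball.

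**General convex sets.** Open convex subsets of spheres lie in hemispheres, where uniqueness is known [6]. Convex subsets of $SO(3)$ are studied in [12]. In complex projective space a convex set need not fit in a ball of radius $\pi/2$, as we show in Section 5. Kendall's propeller [17] shows that uniqueness of geodesics does not in general provide the convex functions used in [16], but it is not a symmetric space.

### 1.2 Contributions

Our positive results hold for products of a Hadamard manifold with compact rank one symmetric spaces, and for their quotients. This includes Euclidean and hyperbolic spaces, positive definite matrices, spheres, tori and all projective spaces. Here we describe them for one compact factor of diameter $\pi$.

**Well-posedness on every convex set.** The barycentre problem has exactly one critical point $p$ in $C$, and this is the global minimiser (Theorem 3.3). Its conditioning is measured by a spectral gap $\Delta$. For data $x^i$ with weights $w_i$ we prove
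$$\Delta\ge\sum_i w_i\sin\big(\tfrac12 d(x^i,\mathcal M\setminus C)\big).$$

**Stability without a remainder.** If $p,q$ are the exact barycentres of any two data sets $\{x^i\},\{y^i\}\subset C$, with gaps $\Delta,\Delta'$, then (Theorem 3.5)
$$2\sin\frac{d(p,q)}2\le\frac{2}{\Delta+\Delta'}\sum_i w_i\,\frac{\bar r_i}{\sin\bar r_i}\,d(x^i,y^i),\qquad \bar r_i=\max\{d(p,x^i),d(q,y^i)\}.$$
For small perturbations this is the bound of [10] multiplied by $1/\Delta$, and the extra factor is necessary. For two points it gives the geodesic estimate of [10], with the same curvature function and no remainder (Corollary 3.6).

**Failure in rank two.** Uniqueness and stability both fail on an open convex subset of a rank two symmetric space (Theorem 4.6). Hence the well-posedness theorem of [10] is false as stated, even for symmetric targets.

### 1.3 Outline

Section 2 collects background. Section 3 proves well-posedness and stability, and Section 4 constructs the counterexample. Section 5 shows that the estimate is sharp and reaches beyond balls. Section 6 concludes.

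## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal M$ is complete and connected, with distance $d$. An open set $C\subset\mathcal M$ is *geodesically convex*, or simply *convex*, if no two of its points are cut points of each other and the minimising geodesic between them lies in $C$.

For open sets this agrees with the definition in [10], which asks for a unique minimising geodesic in $C$. Indeed, the points joined to $p$ by two minimising geodesics are dense in the cut locus of $p$ [3]. If such a point and $p$ both lie in $C$, then so do both geodesics, because their proper initial segments are uniquely minimising.

We write $C=\varphi(\mathbb R^d)$ and $x=\varphi(\mathbf x)$. The map $\varphi$ is an isometry from $(\mathbb R^d,(\cdot,\cdot)^\varphi)$ onto $C$. A *data set* is a finite family $\{\mathbf x^i\}$ with weights $w_i>0$ summing to $1$. Its barycentres are the minimisers of $F\circ\varphi$, where
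$$F(q)=\tfrac12\sum_i w_i\,d(q,x^i)^2 .$$
Away from cut points, $\nabla F(q)=-\sum_iw_i\log_qx^i$. The *depth* of $x\in C$ is $\varrho(x)=d(x,\mathcal M\setminus C)$. We set
$$\beta(r)=\frac r{\sin r},\qquad f(r)=r\cot r .$$
On $[0,\pi)$ the function $\beta$ increases and $f$ decreases.

### 2.2 Geodesically convex sets

The following facts are standard in substance, see [8]. We prove them in Appendix A.

**Proposition 2.1.** *Let $C\subset\mathcal M$ be open and convex.*

1. *If $q\in\partial C$, then $C$ contains no cut point of $q$, and there is a unit vector $\nu$ with $\langle\nu,\log_qx\rangle>0$ for all $x\in C$.*
2. *For every data set in $C$, the function $F|_C$ attains its minimum.*

**Proposition 2.2.** *Let $\Omega\subset\mathcal M$ be open and contain no pair of cut points. Suppose that every geodesic segment in $\overline\Omega$ with end points in $\Omega$ lies in $\Omega$. Then each connected component of $\Omega$ is convex.*

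### 2.3 Admissible manifolds

Let $\mathcal N$ be one of $\mathbb S^n$ ($n\ge2$), $\mathbb CP^n$, $\mathbb HP^n$, $\mathbb OP^2$, scaled to have diameter $\pi$. Its geodesics are closed of length $2\pi$, and its sectional curvatures lie in $[\frac14,1]$. The cut locus of a point consists of the points at distance $\pi$. Put
$$k_x(q)=\cos^2\frac{d(x,q)}2,\qquad\text{so that}\qquad \nabla k_x(q)=\frac{\log_qx}{2\beta(d(x,q))}\quad\text{if } d(x,q)<\pi .$$

The space $\mathcal N$ is the set of primitive idempotents of a simple Euclidean Jordan algebra [13]. For projective spaces these are the Hermitian projections of rank one. In this model $k_x(q)=\operatorname{tr}(xq)$, and geodesics are round circles. Thus $k_x$ is smooth, and along every unit speed geodesic $\gamma$,
$$k_x(\gamma(t))=k_x(\gamma(0))\cos^2\tfrac t2+k_x(\gamma(\pi))\sin^2\tfrac t2+(k_x\circ\gamma)'(0)\sin t. \tag{1}$$

We call $\mathcal M$ *admissible* if its universal cover is a Riemannian product
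$$\mathcal M_0\times\mathcal M_1\times\dots\times\mathcal M_J,$$
where $\mathcal M_0$ is a Hadamard manifold, possibly a point, and each other $\mathcal M_j$ is a space $\mathcal N$ rescaled to diameter $\pi R_j$. A symmetric space is admissible exactly when its irreducible factors of compact type have rank one.

A convex set is contractible, so it lifts isometrically to a convex subset of the cover. This does not change the pullback geometry. *We therefore identify an admissible manifold with the product above.* Subscripts $j$ denote components. The *chordal distance* is defined by
$$\hat d(p,q)^2=d(p_0,q_0)^2+\sum_{j\ge1}\Big(2R_j\sin\frac{d(p_j,q_j)}{2R_j}\Big)^2 .$$
It satisfies $\hat d\le d\le\frac\pi2\hat d$, and $\hat d/d\to1$ as $d\to0$.

## 3 Exact barycentres on $(\mathbb R^d,(\cdot,\cdot)^\varphi)$

We first work on a single factor $\mathcal N$, and then pass to products and pull back.

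### 3.1 Well-posedness of barycentres

Let $\{x^i\}\subset\mathcal N$ be a data set. We call $p$ *critical* if $r_i:=d(p,x^i)<\pi$ for all $i$ and $\sum_iw_i\log_px^i=0$. For such $p$ define
$$h=\sum_iw_i\beta(r_i)\,k_{x^i},\qquad \Delta=h(p)-\max\{h(c):d(p,c)=\pi\}. \tag{2}$$
We call $\Delta$ the *gap*. In the matrix model, a positive $\Delta$ is the difference of the two largest eigenvalues of $\sum_iw_i\beta(r_i)x^i$. Without the factors $\beta(r_i)$, this is the familiar gap that governs extrinsic means [2].

The first lemma shows that a positive gap certifies global optimality.

**Lemma 3.1.** *Let $p$ be critical. Then for all $q\in\mathcal N$,*
$$F(q)-F(p)\ \ge\ 2\big(h(p)-h(q)\big)\ \ge\ 2\Delta\sin^2\frac{d(p,q)}2. \tag{3}$$
*Moreover $\Delta\ge\sum_iw_if(r_i)$, with equality on spheres.*

*Proof.* Regard $r^2/2$ as a function of $k=\cos^2(r/2)\in[0,1]$. Its derivative is $-2\beta(r)$, which increases with $k$, so the function is convex. Summing its tangent line inequalities at the points $k_{x^i}(p)$ gives the first inequality.

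Criticality says that $\nabla h(p)=0$. So by (1), every unit speed geodesic $\gamma$ from $p$ satisfies
$$h(\gamma(t))=h(p)\cos^2\tfrac t2+h(\gamma(\pi))\sin^2\tfrac t2. \tag{4}$$
This gives the second inequality.

Finally, $d(p,c)=\pi$ implies $d(x^i,c)\ge\pi-r_i$, with equality on spheres. Hence $k_{x^i}(p)-k_{x^i}(c)\ge\cos r_i$, which proves the last claim. ∎

The classical lower bound $\sum_iw_if(r_i)$ can be negative for data in a convex set (Section 5.2). The main step is to show that the gap itself is always positive. We do so by following the direction in which $h$ decreases least until it leaves the set.

**Lemma 3.2.** *Let $C\subset\mathcal N$ be open and convex, let $\{x^i\}\subset C$, and let $p\in C$ be critical. Then*
$$\Delta\ge\sum_iw_i\sin\frac{\varrho(x^i)}2>0 .$$

*Proof.* Write $\varrho_i=\varrho(x^i)$. Let $c$ attain the maximum in (2), and let $\gamma$ be a unit speed geodesic with $\gamma(0)=p$ and $\gamma(\pm\pi)=c$. By (4), the smooth function $h-\Delta k_p$ is at most $h(p)-\Delta$ on $\mathcal N$, with equality along $\gamma$. Therefore
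$$\nabla h=\Delta\,\nabla k_p\quad\text{along }\gamma. \tag{5}$$

For $|t|<\pi$ put $T=\tan(t/2)$ and
$$G(T)=\sum_iw_i\beta(r_i)\sin\frac{\varrho_i}2\;\frac{\sqrt{k_{x^i}(\gamma(t))}}{\cos(t/2)} .$$
By (1), each last factor is the square root of a non-negative polynomial in $T$ of degree at most two. Hence $G$ is convex on $\mathbb R$. After reversing $\gamma$ if necessary, we have $G(T)\ge G(0)$ for all $T\ge0$.

Since $c\notin C$, there is a first time $t_0>0$ at which $q=\gamma(t_0)\in\partial C$. Proposition 2.1 gives $t_0<\pi$ and a vector $\nu$ at $q$. Let $s_i=d(q,x^i)<\pi$, and let $\alpha_i\in(0,\pi/2]$ be the angle between $\log_qx^i$ and $\nu^\perp$. Choose a unit vector $u\in\nu^\perp$ realising this angle.

For $0\le t<\pi$ the point $\exp_q(tu)$ is outside $C$, since its logarithm is orthogonal to $\nu$. Its distance to $x^i$ is therefore at least $\varrho_i$. We apply Toponogov's hinge comparison [7] with the sphere of radius $2$, choosing $t$ so that $\tan(t/2)=\tan(s_i/2)\cos\alpha_i$. This is the foot of the perpendicular in the comparison sphere, and we obtain
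$$\sin\frac{\varrho_i}2\le\sin\frac{s_i}2\,\sin\alpha_i .$$
Consequently
$$\langle\nu,\nabla k_{x^i}(q)\rangle=\tfrac12\sin s_i\sin\alpha_i\ge\sqrt{k_{x^i}(q)}\,\sin\frac{\varrho_i}2 .$$
Summing and using (5) yields
$$\Delta\,\langle\nu,\nabla k_p(q)\rangle\ge\cos\tfrac{t_0}2\;G(\tan\tfrac{t_0}2)\ge\cos\tfrac{t_0}2\;G(0).$$
Since $p\in C$, we have $0<\langle\nu,\nabla k_p(q)\rangle\le\frac12\sin t_0\le\cos(t_0/2)$. Thus $\Delta\ge G(0)$. The claim follows from $\beta(r)\cos(r/2)=\beta(r/2)\ge1$. ∎

For a data set and a critical point $p$ in an admissible manifold, put $r_{ij}=d(p_j,x^i_j)/R_j$ for $j\ge1$. Let $\Delta_j$ be the gap of the $j$-th components, computed after rescaling $\mathcal M_j$ to diameter $\pi$.

**Theorem 3.3 (Well-posedness of the barycentre).** *Let $\mathcal M$ be admissible and let $\varphi$ be a diffeomorphism from $\mathbb R^d$ onto an open convex set $C\subset\mathcal M$. Let $\{\mathbf x^i\}$ be a data set.*

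*Then $F\circ\varphi$ has exactly one critical point $\mathbf x^*$. The point $p=\varphi(\mathbf x^*)$ is the unique minimiser of $F$ on all of $\mathcal M$. More precisely,*
$$\Delta_j\ge\sum_iw_i\sin\frac{\varrho(x^i)}{2R_j}>0,\qquad F(q)-F(p)\ge\tfrac12\min\{1,\Delta_1,\dots,\Delta_J\}\,\hat d(p,q)^2\quad(q\in\mathcal M). \tag{6}$$

*Proof.* A critical point in $C$ exists by Proposition 2.1. Let $p$ be any such point. The function $F$ is a sum over the factors, so each $p_j$ is critical for the $j$-th components of the data.

The projection of $C$ to $\mathcal M_j$ is open and convex, and projecting does not decrease depth. Lemma 3.2 therefore gives the bound on $\Delta_j$. Lemma 3.1 gives the quadratic growth on the compact factors. On $\mathcal M_0$ it follows from the $1$-strong convexity of $\frac12d(\cdot,x)^2$. Thus every critical point in $C$ is the unique global minimiser. ∎

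### 3.2 Stability of barycentres and geodesics

To compare two data sets we need a four-point inequality. Its constant involves only the two distances $d(p,x)$ and $d(q,y)$. The other four distances are unrestricted.

**Lemma 3.4.** *Let $p,q,x,y\in\mathcal N$ with $r=d(p,x)<\pi$ and $r'=d(q,y)<\pi$, and let $\bar r=\max\{r,r'\}$. Then*
$$\beta(r)\,(k_p-k_q)(x)-\beta(r')\,(k_p-k_q)(y)\le\beta(\bar r)\,\sin\frac{d(p,q)}2\;d(x,y).$$

*Proof.* We may assume $p\ne q$. Put $\phi=(k_p-k_q)/\sin(d(p,q)/2)$. The identity $\cos^2a-\cos^2b=\sin(b+a)\sin(b-a)$ and the triangle inequality give $|\phi|\le1$. By (1), along a unit speed geodesic $\phi$ has the form $a+b\cos(t-t_0)$, and necessarily $|a|+|b|\le1$. Hence
$$|\nabla\phi|^2+\phi^2\le1. \tag{7}$$

On a unit speed geodesic $\gamma$ from $p$ we have $\phi(p)>0\ge\phi(\gamma(\pi))$. By (1),
$$\frac{\phi(\gamma(t))}{\sin t}=\tfrac12\phi(p)\cot\tfrac t2+\tfrac12\phi(\gamma(\pi))\tan\tfrac t2+\text{const},$$
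which decreases on $(0,\pi)$. So in polar coordinates with $t=d(p,\cdot)$,
$$\partial_t\phi\le\phi\cot t. \tag{8}$$

Now consider the Lipschitz function
$$\Theta(z)=\beta\big(\min\{d(p,z),d(q,z),\bar r\}\big)\,\phi(z).$$
Since $\phi(z)\ge0$ exactly when $d(p,z)\le d(q,z)$, we have
$$\beta(r)\phi(x)\le\Theta(x),\qquad \Theta(y)\le\beta(r')\phi(y).$$
It therefore suffices to show that $|\nabla\Theta|\le\beta(\bar r)$ almost everywhere. The gradient vanishes almost everywhere on $\{\Theta=0\}$. By symmetry in $p$ and $q$, we need only consider $\{\phi>0\}$.

Where $t>\bar r$, the bound follows from (7). Where $0<t<\bar r$, we use $\beta'/\beta=1/t-\cot t\ge0$ together with (7) and (8):
$$\frac{|\nabla\Theta|^2}{\beta(t)^2}\le1-\phi^2+2\Big(\frac1t-\cot t\Big)\phi^2\cot t+\Big(\frac1t-\cot t\Big)^2\phi^2=1+\phi^2\Big(\frac1{t^2}-\frac1{\sin^2t}\Big)\le1 .\qquad∎$$

We can now prove the main estimate. Primes refer to the second data set.

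**Theorem 3.5 (Stability of the exact barycentre).** *Let $\mathcal M$ and $\varphi$ be as in Theorem 3.3. Let $\{\mathbf x^i\}$ and $\{\mathbf y^i\}$ be any two data sets with weights $w_i$ and barycentres $\mathbf x^*$ and $\mathbf y^*$. Put $p=\varphi(\mathbf x^*)$, $q=\varphi(\mathbf y^*)$ and*
$$L_i=\max\Big\{1,\ \max_{1\le j\le J}\frac{2\,\beta(\max\{r_{ij},r'_{ij}\})}{\Delta_j+\Delta'_j}\Big\}.$$

*Then*
$$\hat d(p,q)\le\sum_iw_iL_i\,d(x^i,y^i). \tag{9}$$
*In particular, if $d(x^i,y^i)\le\operatorname{Lip}_i(\varphi)\|\mathbf x^i-\mathbf y^i\|_2$ and $\|\mathbf x^*-\mathbf y^*\|_2\le\operatorname{Lip}(\varphi^{-1})\,\hat d(p,q)$, then*
$$\|\mathbf x^*-\mathbf y^*\|_2\le\operatorname{Lip}(\varphi^{-1})\sum_iw_iL_i\operatorname{Lip}_i(\varphi)\,\|\mathbf x^i-\mathbf y^i\|_2 .$$
*If all $x^i$ and $y^i$ have depth at least $\varrho>0$, then $L_i\le\max\{1,\max_j(\pi R_j/\varrho)^2\}$.*

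*Proof.* Consider first a single factor $\mathcal N$, and put $D=d(p,q)$. Adding the second inequality of (3) for the two data sets gives
$$(\Delta+\Delta')\sin^2\frac D2\le\sum_iw_i\big[\beta(r_i)(k_p-k_q)(x^i)-\beta(r_i')(k_p-k_q)(y^i)\big].$$
By Lemma 3.4,
$$(\Delta+\Delta')\sin\frac D2\le\sum_iw_i\,\beta(\max\{r_i,r_i'\})\,d(x^i,y^i). \tag{10}$$

On the Hadamard factor we have $d(p_0,q_0)\le\sum_iw_id(x^i_0,y^i_0)$ by [19, Theorem 6.3]. So for every $j\ge0$, the $j$-th component of $\hat d(p,q)$ is at most $\sum_iw_iL_id(x^i_j,y^i_j)$. Minkowski's inequality gives (9), and the $\ell^2$ bound follows.

For the last claim, rescale so that $R_j=1$. The ball of radius $\varrho$ about $x^i_j$ contains no cut point of $p_j$, so $r_{ij}\le\pi-\varrho$. The same holds for $r'_{ij}$. Now use $\beta(\pi-\varrho)\le\pi/\varrho$ and $\Delta_j,\Delta_j'\ge\sin(\varrho/2)\ge\varrho/\pi$. ∎

Data points may be repeated, so (9) applies to every transport plan between finitely supported measures. In particular it gives a $W_1$-Lipschitz bound on the points of depth at least $\varrho$. Geodesic interpolation is the case of two data points.

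**Corollary 3.6 (Stability of geodesics).** *In the same setting, let $\gamma,\tilde\gamma:[0,1]\to C$ be minimising geodesics. Let $\ell<\pi$ be the largest of the numbers $\operatorname{length}(\gamma_j)/R_j$ and $\operatorname{length}(\tilde\gamma_j)/R_j$ for $j\ge1$. Then*
$$\hat d(\gamma(t),\tilde\gamma(t))\le\frac{\sin((1-t)\ell)}{\sin\ell}\,d(\gamma(0),\tilde\gamma(0))+\frac{\sin(t\ell)}{\sin\ell}\,d(\gamma(1),\tilde\gamma(1)).$$
*If $J=0$ or $\ell=0$, the coefficients are $1-t$ and $t$.*

*Proof.* For $0<t<1$, the point $\gamma(t)$ is the barycentre of the end points with weights $1-t$ and $t$. Since $f$ decreases, Lemma 3.1 gives
$$\Delta_j,\Delta_j'\ge(1-t)f(t\ell)+tf((1-t)\ell)=\frac{\beta(t\ell)\,\beta((1-t)\ell)}{\beta(\ell)} .$$
The two constants in (9) are therefore at most $\beta(\ell)/\beta((1-t)\ell)$ and $\beta(\ell)/\beta(t\ell)$. ∎

Here $\ell^2$ is the largest eigenvalue of the curvature operators of the two geodesics. So the coefficients are those of the geodesic stability theorem in [10].

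## 4 Failure in rank two

The construction starts from the unit vectors in the positive orthant of $\mathbb R^n$. This set has diameter $\pi/2$, so it is far from containing cut points. For large $n$, however, its vertices are almost orthogonal to their barycentre, which is then almost degenerate. In rank two, a small displacement of the vertices along a flat turns the barycentre into a saddle point. Most of the work lies in enclosing the displaced vertices in an *open* convex set.

### 4.1 Geodesics of the oriented Grassmannian

Let $\mathcal Q_n=SO(n+2)/(SO(2)\times SO(n))$ be the space of oriented planes in $\mathbb Re_0\oplus\mathbb R^{n+1}$. It is a simply connected symmetric space of rank two and dimension $2n$. Its geodesics are
$$t\mapsto(x\cos t\theta_1+u\sin t\theta_1)\wedge(y\cos t\theta_2+v\sin t\theta_2),$$
with $x,y,u,v$ orthonormal. The curvature operator of such a geodesic has eigenvalues $0,\theta_1^2,\theta_2^2$ and $(\theta_1\pm\theta_2)^2$. The last two belong to the tangent vectors $(x\mapsto v,\ y\mapsto\mp u)$.

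In a simply connected compact symmetric space, cut points are first conjugate points [9]. So the point at $t=1$ is the cut point when $|\theta_1|+|\theta_2|=\pi$. For oriented orthonormal bases $(x,y)$ and $(\tilde x,\tilde y)$ of the two end points, the Hermitian product of $x+iy$ and $\tilde x+i\tilde y$ has modulus $|\cos\theta_1+\cos\theta_2|$. Hence
$$x\wedge y\text{ and }\tilde x\wedge\tilde y\text{ are cut points}\quad\Longrightarrow\quad x\cdot\tilde x+y\cdot\tilde y=0. \tag{11}$$

Fix $s=6n^{-1/4}$. Every oriented plane not contained in $\mathbb R^{n+1}$ can be written uniquely as
$$x\wedge(e_0+s\eta),\qquad x\in\mathbb S^n\subset\mathbb R^{n+1},\quad\eta\in\mathbb R^{n+1},\quad\eta\perp x .$$
In this section primes denote derivatives along a curve. We write $D$ for the covariant derivative on $\mathbb S^n$ along $x(t)$, and put
$$U=x',\qquad V=D\eta=\eta'+(\eta\cdot U)x .$$

**Lemma 4.1.** *With $\sigma=s^2/(1+s^2|\eta|^2)$, geodesics of $\mathcal Q_n$ satisfy*
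$$DU=2\sigma(\eta\cdot U)V,\qquad DV=-(\eta\cdot U)U+2\sigma(\eta\cdot V)V. \tag{12}$$

*Proof.* By rescaling $\eta$ we may take $s=1$. Let $\bar u,\bar v\in\mathbb R^{n+1}$ be orthogonal to $x$, and put $a=\bar u\cdot\eta$ and $b=\bar v\cdot\eta$. Then $\bar u-ae_0$ and $\bar v-be_0$ are arbitrary vectors orthogonal to the plane. The curve of planes
$$\big(x+t(\bar u-ae_0)\big)\wedge\big(e_0+\eta+t(\bar v-be_0)\big)$$
is reversed by the geodesic symmetry at $t=0$. It therefore agrees with a geodesic to second order.

These planes equal $X\wedge(e_0+Y)$, where $Y=(\eta+t\bar v)/(1-tb)$ and $X=x+t\bar u+taY$. Their coordinates are $x(t)=X/|X|$ and $\eta(t)=Y-(Y\cdot x(t))x(t)$. At $t=0$,
$$U=X'=\bar u+a\eta,\qquad V=Y'=\bar v+b\eta,\qquad X''=2aV,\qquad Y''=2bV .$$
Thus $DU=2aV$ and $DV=2bV-(\eta\cdot U)U$, where $a=\sigma\,\eta\cdot U$ and $b=\sigma\,\eta\cdot V$. ∎

### 4.2 Construction of a convex set

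Write $e=e_{n+1}$ and $p=n^{-1/2}(e_1+\dots+e_n)$. Let $\Gamma=[0,\infty)^n\times\{0\}$ and $\delta(x)=\operatorname{dist}(x,\Gamma)$. The orthant enters through the function
$$g(x,u)=\sum_{j=1}^nx_j\sqrt{x_j^2+u_j^2+1/n},\qquad x,u\in\mathbb R^{n+1},$$
whose bounds do not depend on $n$.

**Lemma 4.2.** *For unit vectors $x,u$ we have $|g|\le\sqrt3$, $|\nabla g|\le2\sqrt3$, $\|\nabla^2g\|\le3$ and $g\ge1-3\delta(x)$. Moreover,*
$$\nabla^2g\big[(u,-x),(u,-x)\big]-\nabla g\cdot(x,u)=-g. \tag{13}$$

*Proof.* Let $\rho_j$ be the $j$-th square root, so that $\sum_j\rho_j^2\le3$. The $j$-th summand depends only on $(x_j,u_j)$. Its gradient has norm at most $2\rho_j$ and its Hessian has norm at most $3$. This gives the upper bounds.

The positive summands add up to at least $1-\delta^2$, and the negative ones to at least $-\sqrt3\delta$. Since $\delta\le1$, the lower bound follows.

Finally, the rotation $(x,u)\mapsto(x\cos\theta+u\sin\theta,\ u\cos\theta-x\sin\theta)$ preserves every $\rho_j$. So along it $g$ is a linear combination of $\cos\theta$ and $\sin\theta$, which gives (13). ∎

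We build a convex set in $\mathcal Q_n\times\mathbb R$, with extra coordinate $\tau$, and then project it. Let $m\in(0,\frac12]$ be an absolute constant, to be fixed in Lemma 4.4, and put
$$K=768/m,\qquad A=2(10K+1)^2,\qquad\Lambda=36(A+4).$$
Let $\mathcal V=\{v\in\mathbb R^{n+1}:|v|\le1,\ v_1,\dots,v_n\ge0\}$, so that $\min_{v\in\mathcal V}v\cdot x=-\delta(x)$. For $v\in\mathcal V$ put $a_v=\Lambda p+v$, and define
$$P_v=a_v\cdot x-s^2\big((a_v\cdot\eta)^2+|\eta|^2+A\big),\qquad P=P_0,\qquad\ell=\Lambda\,p\cdot x,$$
$$z=e\cdot x,\qquad\xi=\eta-\tau(e-zx).$$
Where $\xi\ne0$ and $P>0$, put $u=\xi/|\xi|$ and
$$H=4\ell+g(x,u)-\frac18\Big(1+\tau^2+\frac1{1+\ell}\Big),\qquad\Phi=P^{1-m}H^m .$$
Let $\Omega$ be the set of $(x,\eta,\tau)$ satisfying
$$\text{(a) }|\tau|<1,\qquad\text{(b) }P_v>s^2\text{ for all }v\in\mathcal V,\qquad\text{(c) }\xi=0\text{ or }|\xi|<K\Phi .$$
Bounding a Jacobi field by a cosine weight, as in (c), goes back to Jäger and Kaul [14]. The factor $H^m$ will provide a margin of convexity that is uniform in $n$.

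The non-strict forms of (a) and (b), together with Lemma 4.2, imply
$$|z|\le\delta(x)\le\ell\le\Lambda,\qquad\ell+\tfrac12\le H\le4\ell+2,\qquad s^2\le P\le\Phi\le H. \tag{14}$$
In particular $\Omega$ is open, also at points where $\xi=0$. Condition (c) then gives
$$|\eta|\le K(4\ell+2)+1. \tag{15}$$
So $\overline\Omega$ is a compact subset of the coordinate domain, and the non-strict forms of (a)–(c) hold on it.

Below, constants in $O(\cdot)$ may depend on $m$ but not on $n$. The letter $c$ denotes constants depending on neither. Along a geodesic of $\mathcal Q_n\times\mathbb R$ we have $\tau''=0$, and we write
$$E_0=|U|^2+|V|^2,\qquad E=E_0+\tau'^2 .$$
The next two lemmas show that a geodesic cannot touch the boundaries (b) and (c) from inside.

**Lemma 4.3.** *For large $n$, the following hold along every geodesic at points of $\overline\Omega$.*

1. *If $P_v=s^2$, $P_v'=0$ and $E_0>0$, then $P_v''<0$.*
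2. *$P''/P\le-|U|^2+O(s^2)\big(E+(P'/P)^2\big)$.*

*Proof.* Put $L=a_v\cdot x$ and $b=a_v\cdot\eta$. Then $L=P_v+O(s^2)=O(P_v)$ and $L'=P_v'+O(s^2\sqrt{E_0})$. Let
$$\mathcal E=P_vE_0+|P_v'|\sqrt{E_0},$$
so that $s^2E_0\le\mathcal E$. From (12) and $a_v\cdot V=b'+(\eta\cdot U)L$ we obtain
$$\begin{aligned}L''&=-|U|^2L+2s^2(\eta\cdot U)b'+O(s^2\mathcal E),\\ b''&=-2(\eta\cdot U)L'-2(U\cdot V)L+O(s^2E_0)=O(\mathcal E),\\ (|\eta|^2)''&=2|V|^2-2(\eta\cdot U)^2+O(\mathcal E).\end{aligned}$$
Since $2(\eta\cdot U)b'-2b'^2\le\frac12(\eta\cdot U)^2$, it follows that
$$P_v''+|U|^2P_v\le-s^2\Big[2|V|^2+\big(A-\tfrac32|\eta|^2\big)|U|^2\Big]+O(s^2\mathcal E). \tag{16}$$
If $\ell\le2$, the bracket is at least $2E_0$, by (15) and the choice of $A$.

Under the hypotheses of part 1 we have $\ell\le1+O(s^2)\le2$ and $\mathcal E=s^2E_0$. So $P_v''\le-2s^2E_0+O(s^4E_0)<0$.

For part 2 take $v=0$ in (16). If $\ell\le2$, discard the bracket. If $\ell>2$, then $P\ge1$ and the bracket is $O(PE_0)$. In both cases divide by $P$. ∎

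**Lemma 4.4.** *The constant $m$ can be chosen so that the following holds for all large $n$. If a non-constant geodesic satisfies $|\xi|=K\Phi$ and $|\xi|'=K\Phi'$ at a point of $\overline\Omega$, then $|\xi|''>K\Phi''$ there.*

*Proof.* Put $\alpha=u\cdot U$, $U_\perp=U-\alpha u$ and $W=Du$. Define
$$Y=\frac{P'}P-\frac{H'}H,\qquad Z=\frac{\ell'}{H^2},\qquad R^2=|U_\perp|^2+|W|^2,\qquad S^2=Y^2+Z^2+\frac{\alpha^2+\tau'^2}H .$$
We write $\mathrm{err}$ for any term that is $O(s^{2m})(R^2+S^2)$.

*Step 1: first derivatives.* Lemma 4.2 gives $|H'|\le c(|\ell'|+R+|\alpha|+|\tau'|)$. Also $\Phi'/\Phi=H'/H+(1-m)Y$. Since $H\ge\frac12$,
$$\frac{|\alpha|+|\tau'|+|\Phi'/\Phi|}H\le c(R+S). \tag{17}$$
Next, $D(e-zx)=-zU$, and $|\xi|'/|\xi|=\Phi'/\Phi$ by hypothesis. Hence
$$V=|\xi|\Big(W+\frac{\Phi'}\Phi u\Big)+\tau'(e-zx)-\tau zU .$$
As $H$ and $|\xi|$ are $O(1)$, we conclude that
$$E+(P'/P)^2=O(R^2+S^2). \tag{18}$$
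In particular $R^2+S^2>0$. By (14) we have $s^2/|\xi|=O(s^{2m})$. So terms of size $O(s^2E)$ or $O(s^2E/|\xi|)$ are of type $\mathrm{err}$.

*Step 2: the field $\xi$.* From (12) and $\tau''=0$,
$$D^2\xi=-(\xi\cdot U)U+2\tau'zU+O(s^2E).$$
Put $\kappa=2\tau'z/|\xi|$. By (14),
$$|z|H\le\min\{1,\ell\}(4\ell+2)\le6\ell\le6\Phi+O(s^2),$$
and therefore
$$|\kappa|\le\frac{12|\tau'|}{KH}+O(s^{2m})|\tau'|. \tag{19}$$
We compare with $D^2\xi=|\xi|''u+2|\xi|'W+|\xi|DW$, where $u\cdot DW=-|W|^2$. The component along $u$ gives
$$\frac{|\xi|''}{|\xi|}=|W|^2-\alpha^2+\kappa\alpha+\mathrm{err}\ \ge\ |W|^2-\alpha^2-\frac6KS^2+\mathrm{err}. \tag{20}$$
The component orthogonal to $u$ gives
$$DW=-|W|^2u+(\kappa-\alpha)U_\perp-2\frac{\Phi'}\Phi W+\mathrm{err}.$$

*Step 3: the function $H$.* In $\mathbb R^{n+1}\times\mathbb R^{n+1}$ we have $(x',u')=\alpha(u,-x)+(U_\perp,W)$. Differentiating again gives
$$\begin{aligned}x''+\alpha^2x&=-|U_\perp|^2x+\mathrm{err},\\ u''+\alpha^2u&=(\kappa-2\alpha)U_\perp-2\frac{\Phi'}\Phi W-|W|^2u-2(W\cdot U_\perp)x+\mathrm{err}.\end{aligned}$$
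By (13), the terms of $g''$ proportional to $\alpha^2$ add up to $-\alpha^2g$. Lemma 4.2 and (19) bound the others, so
$$\big|g''+|U|^2g\big|\le cR\big(R+|\alpha|+|\tau'|+|\Phi'/\Phi|\big)+\mathrm{err}.$$
Furthermore $\ell''=-|U|^2\ell+\mathrm{err}$, and hence $\big(\frac1{1+\ell}\big)''\ge\frac{2\ell'^2}{(1+\ell)^3}+\mathrm{err}$. Using (17) and $1+\ell\le2H$, we obtain
$$\frac{H''}H+|U|^2\le c_*R(R+S)-\frac{\alpha^2+\tau'^2}{8H}-\frac{Z^2}{32}+\mathrm{err}, \tag{21}$$
where $c_*$ depends on neither $m$ nor $n$.

*Step 4: conclusion.* We have
$$\frac{\Phi''}\Phi=(1-m)\frac{P''}P+m\frac{H''}H-m(1-m)Y^2 .$$
Combining this with Lemma 4.3(2), (18), (20) and (21) gives
$$\frac{|\xi|''}{|\xi|}-\frac{\Phi''}\Phi\ge R^2+\Big(\frac m{32}-\frac6K\Big)S^2-c_*mR(R+S)+\mathrm{err}.$$
Here $6/K=m/128$ and $c_*mRS\le32c_*^2mR^2+\frac m{128}S^2$. Fix $m\le\frac12$ with $(c_*+32c_*^2)m\le\frac12$. The right-hand side is then at least
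$$\tfrac12R^2+\tfrac m{64}S^2-O(s^{2m})(R^2+S^2).$$
Since $s\to0$ as $n\to\infty$, this is positive for large $n$. ∎

**Proposition 4.5.** *For large $n$, every component of $\Omega$ is convex in $\mathcal Q_n\times\mathbb R$.*

*Proof.* We check the hypotheses of Proposition 2.2.

Take two points of $\Omega$ and put $\epsilon=|x+\tilde x|$. By (14), $\delta(x)+\delta(\tilde x)\le\Lambda\epsilon$. The projections $x_+,\tilde x_+$ onto $\Gamma$ satisfy
$$1-\Lambda\epsilon\le|x_+|\le|x_++\tilde x_+|\le(1+\Lambda)\epsilon ,$$
so $\epsilon\ge1/(1+2\Lambda)$. For the normalisations $y,\tilde y$ of $e_0+s\eta$ and $e_0+s\tilde\eta$, this gives
$$x\cdot\tilde x+y\cdot\tilde y=\tfrac12\epsilon^2+O(s^2)>0 .$$
By (11), $\Omega$ contains no pair of cut points.

Now take a non-constant geodesic segment in $\overline\Omega$ with end points in $\Omega$. Condition (a) holds along it because $\tau$ is affine. If (b) failed, some $P_v$ would have an interior minimum equal to $s^2$. The projection of the geodesic to $\mathcal Q_n$ would then be non-constant, so $E_0>0$, contradicting Lemma 4.3(1). If (c) failed, $|\xi|-K\Phi$ would have an interior local maximum equal to $0$, contradicting Lemma 4.4. ∎

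### 4.3 A data set with two barycentres

**Theorem 4.6 (Failure of well-posedness in rank two).** *For all sufficiently large $n$ there is a diffeomorphism $\varphi$ from $\mathbb R^{2n}$ onto an open convex subset of $\mathcal Q_n$ with the following properties.*

1. *Some equally weighted data set of $2n$ points has two distinct barycentres on $(\mathbb R^{2n},(\cdot,\cdot)^\varphi)$.*
2. *Each of these two points is the unique barycentre of arbitrarily small perturbations of that data set.*

*Proof.* Consider the connected set
$$\Sigma=\{(x,\tau e,\tau):x\in\Gamma\cap\mathbb S^n,\ |\tau|<1\}.$$
On it $\xi=0$, and $P_v\ge\Lambda/\sqrt n-s^2(A+2)=2s^2$ for all $v\in\mathcal V$. So $\Sigma\subset\Omega$. Let $C$ be the projection to $\mathcal Q_n$ of the component of $\Omega$ containing $\Sigma$. It is open, and it is convex by Proposition 4.5.

The set $C$ contains $o=p\wedge e_0$, and $\log_oC$ is open and star-shaped. Every open star-shaped subset of $\mathbb R^{2n}$ is diffeomorphic to $\mathbb R^{2n}$ [11]. This provides $\varphi$.

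As data we take the $2n$ planes
$$e_j\wedge\big(e_0\pm\tfrac s2e\big)\in C,\qquad j=1,\dots,n .$$
By Proposition 2.1, $F|_C$ has a minimiser. The data and $C$ are invariant under permutations of $e_1,\dots,e_n$. They are also invariant under the reflection $e\mapsto-e$, which preserves $\Omega$ and $\Sigma$ when combined with $\tau\mapsto-\tau$. The only point of $C$ fixed by all these isometries is $o$. So part 1 follows once we show that $o$ is not a minimiser.

The geodesics from $o$ to the data have $\theta_1=r:=\arccos n^{-1/2}$ and $\theta_2=\pm\theta$, where $\theta=\arctan(3n^{-1/4})$. The unit tangent vector $X=(p\mapsto e,\ e_0\mapsto0)$ splits equally between the curvature eigenspaces for $(r+\theta)^2$ and $(r-\theta)^2$. On a symmetric space, the Hessian of half the squared distance acts as $f(\sqrt\lambda)$ on the eigenspace for $\lambda$. Since $f''\le-\frac23$ on $(-\pi,\pi)$,
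$$\nabla^2F(o)[X,X]=\frac{f(r+\theta)+f(r-\theta)}2\le f(r)-\frac{\theta^2}3=\frac{\pi/2-3+o(1)}{\sqrt n}<0 .$$

For part 2, let $q$ be a minimiser and let $0<\epsilon<1$. Replace each data point $x^i$ by $x^i_\epsilon=\exp_{x^i}(\epsilon\log_{x^i}q)$, and let $F_\epsilon$ be the new objective. For $q'\in C$,
$$d(x^i,q')^2\le\frac{d(x^i,x^i_\epsilon)^2}\epsilon+\frac{d(x^i_\epsilon,q')^2}{1-\epsilon},$$
with equality only if $q'=q$. So for $q'\ne q$,
$$F_\epsilon(q')>(1-\epsilon)\big(F(q')-\epsilon F(q)\big)\ge(1-\epsilon)^2F(q)=F_\epsilon(q).\qquad∎$$

## 5 Examples

We return to rank one and compare Theorem 3.5 with the earlier estimates.

### 5.1 Sharpness

Let $C$ be an open hemisphere of $\mathbb S^n$, and let the data lie in a great subsphere $\nu^\perp$. This is the kind of configuration recommended in [10]. Perturb the data normally, setting
$$y^i=x^i\cos(\epsilon a_i)+\nu\sin(\epsilon a_i),$$
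where the $a_i\ge0$ are not all zero.

On the sphere, criticality of $q$ reads $\sum_iw_i\beta(r_i')y^i=\Delta'q$. The same identity for $p$ shows that $p\perp\nu$. Also $q\to p$ as $\epsilon\downarrow0$, by Theorem 3.5. Hence
$$\hat d(p,q)\ge q\cdot\nu=\frac1{\Delta'}\sum_iw_i\beta(r'_i)\sin(\epsilon a_i)=(1+o(1))\sum_iw_iL_i\,d(x^i,y^i).$$
So (9) is asymptotically an equality.

The approximate barycentre of [10] moves only by $(1+o(1))\sum_iw_i\beta(r_i)\epsilon a_i$. The exact barycentre thus moves $1/\Delta$ times as far, and this factor is unbounded over data sets in $C$.

### 5.2 Data outside every ball of radius $\pi/2$

**Proposition 5.1.** *The space $\mathbb CP^2$ of diameter $\pi$ has an open convex subset containing three points that lie in no closed ball of radius $\pi/2$.*

*Proof.* Use the coordinates $[1:y]$ with $y\in\mathbb C^2$, and let $r=2\arctan|y|$ be the distance from the origin. Put
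$$G=\tfrac13-\operatorname{Re}(y_1^2\bar y_2),\qquad\Psi=-\cos r+\epsilon G,\qquad C_\epsilon=\{|y|<2:\Psi<0\}.$$
For small $\epsilon>0$ this set is a smooth perturbation of the ball $\{|y|<1\}$, and so it is connected.

For a unit tangent vector $X$, let $X_\perp$ be its part orthogonal to the complex line spanned by $\nabla r$. The Hessian of $r$ has eigenvalue $\cot r$ on $i\nabla r$, and $\frac12\cot(r/2)$ on the orthogonal complement of that line. So on $\{\Psi=0\}$,
$$\nabla^2\Psi[X,X]=\sin^2\tfrac r2\,|X_\perp|^2+\epsilon\big(\nabla^2G[X,X]+G\big).$$
For small $\epsilon$ this is positive for all unit $X$ tangent to $\partial C_\epsilon$. Otherwise there is a sequence of counterexamples with $\epsilon\to0$ and $X_\perp\to0$. A subsequence converges to a unit tangent vector of a circle $t\mapsto e^{it}y$ with $|y|=1$. Such a circle is a unit speed geodesic on which $G''+G=\frac13$, a contradiction.

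Next suppose that $C_\epsilon$ contains cut points $y,\tilde y$ for a sequence $\epsilon\to0$. Then $1+\langle y,\tilde y\rangle=0$, so along a subsequence they converge to opposite unit vectors. Hence $G(y)+G(\tilde y)\to\frac23$. Also $r(y)+r(\tilde y)\ge\pi$. Together these give $\Psi(y)+\Psi(\tilde y)>0$, which is impossible. By Proposition 2.2, $C_\epsilon$ is convex.

Let $\omega=e^{2\pi i/3}$ and $y^j=\rho(\omega^j,\omega^{2j})/\sqrt2$ for $j=0,1,2$. Since $2^{-3/2}>\frac13$, these points lie in $C_\epsilon$ for $\rho=1$, and hence for some $\rho>1$. For every unit vector $q\in\mathbb C^3$,
$$\frac13\sum_jk_{y^j}([q])=\frac{|q_0|^2+\frac12\rho^2(|q_1|^2+|q_2|^2)}{1+\rho^2}<\frac12 .$$
So some $y^j$ is at distance greater than $\pi/2$ from $[q]$. ∎

The ball theorems of [1, 4, 16, 18, 20] do not apply to these three points. Their barycentre is the origin, where $\sum_iw_if(r_i)<0$. Theorems 3.3 and 3.5 do apply.

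**Remark 5.2.** Inequalities (3) and (10) use no convex set, so they can also be applied after computing the gap. For instance, take the $n+1$ vertices of a real regular simplex in $\mathbb CP^n$, with equal weights, at distance $r$ from its centre. Then
$$\Delta=\beta(r)\big(\cos^2\tfrac r2-\tfrac1n\sin^2\tfrac r2\big).$$
This is positive for all $r<2\arctan\sqrt n$, a threshold that tends to the diameter $\pi$.

## 6 Conclusions

We asked whether geodesic convexity makes the exact barycentre well defined, and how far the barycentre can move.

**Well-posedness and stability.** For admissible targets, convexity suffices. The barycentre is the only critical point in the set, and both barycentres and geodesics obey explicit estimates without remainder. The data-dependent constant in (9) is sharp to first order. We do not claim that its a priori bound of order $\varrho^{-2}$ is optimal. On balls, the optimal constants depending only on the radius are those of [18].

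**Higher rank.** Convexity does not suffice on all symmetric spaces, since it fails on $\mathcal Q_n$ for large $n$. We have not determined which other compact factors of higher rank admit such examples. In particular, low-dimensional cases such as $SU(3)$ are left open.

## Appendix A. Proofs for Section 2.2

### A.1 Proof of Proposition 2.1

Let $q\in\partial C$ and $x\in C$. Choose $q_k\in C$ with $q_k\to q$. The geodesic from $q_k$ through $x$ remains in $C$ for a further length $\varrho(x)/2$. It meets no cut point of $q_k$ there, so it remains minimising. A limit of these geodesics starts at $q$ and minimises beyond $x$. Hence $x$ is not a cut point of $q$.

Next we claim that
$$z=\exp_q(t\log_qx)\in C\qquad\text{for }0<t\le1. \tag{22}$$
The vectors $v_k=t^{-1}\log_{q_k}z$ converge to $\log_qx$. The union of the open injectivity domains is open in $T\mathcal M$. So for large $k$ we have $v_k=\log_{q_k}x_k$ with $x_k\in C$. Then $z$ lies on the minimising geodesic from $q_k$ to $x_k$, which proves (22).

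The cone $\mathcal T=\{t\log_qx:t>0,\ x\in C\}$ is open and does not contain $0$. To see that it is convex, let $v,w\in\mathcal T$ and put
$$a_t=\exp_q(tv),\qquad m_t=\exp_q\big(\tfrac t2(v+w)\big),\qquad b_t=\exp_{a_t}(2\log_{a_t}m_t).$$
Then $\log_qb_t=tw+o(t)$. By (22) and the openness of $\log_qC$, both $a_t$ and $b_t$ lie in $C$ for small $t>0$. So does their midpoint $m_t$, and hence $v+w\in\mathcal T$. Separating the open convex cone $\mathcal T$ from $0$ gives $\nu$, which proves part 1.

By completeness, $F$ attains its minimum over $\overline C$. At a point $q\in\partial C$ it is smooth, and $-\nabla F(q)=\sum_iw_i\log_qx^i$ is a non-zero vector in $\mathcal T$. By (22), a short step in this direction enters $C$ and decreases $F$. So the minimum is attained in $C$. ∎

### A.2 Proof of Proposition 2.2

Let $\Omega_0$ be a component of $\Omega$. It contains no pair of cut points, so the minimising geodesic depends continuously on its end points in $\Omega_0\times\Omega_0$. The set of pairs whose geodesic lies in $\Omega$ is open and contains the diagonal. It is also closed, since a limit geodesic lies in $\overline\Omega$ and hence, by assumption, in $\Omega$. By connectedness this set is all of $\Omega_0\times\Omega_0$, and each of these geodesics lies in $\Omega_0$. ∎
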